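# A Robust Mode Is Only Polynomially Rare: The Minimax Danger Law for Piecewise-Affine Code World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A mode of rarity $r$ that is omitted from a code world model escapes a gate of $N$ random rollouts with probability $(1-r)^N$. We determine how small $r$ can be for a mode that a planner can reach robustly, and how many rollouts it takes to plan well on an unknown discontinuous plant.

Suppose a piecewise-affine plant has $m$ modes or guards and horizon $T$, and a plan of norm at most $R$ keeps its branch sequence under perturbations of norm below $\gamma$. Put $M=mT$ and $\lambda=R/\gamma$. I.i.d. Gaussian actions reproduce that branch sequence with probability at least $M^{1-\lambda^2}$, up to a logarithmic factor, in every dimension. No gate, adaptive or not, has a better exponent.

When the modes are convex and observed, convex hulls of the gate's rollouts form a model that is exact wherever it is defined and matches the best robust plan for all rewards at once. The sample size is nearly linear in the plan dimension and has the optimal exponent $\lambda^2-1$. For programs with unobserved affine guards, we show that such a certificate needs superpolynomially many rollouts. A planner-side repair nevertheless matches the same benchmark in all but $\tilde O(M^{\lambda^2})$ episodes of any sequence of tasks. A single quadratic guard makes the problem exponential in the dimension.

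## 1 Introduction

Aguilar Martín (2026a,b) showed that a synthesized world model can pass a sampling gate and still ruin the planner that uses it. His danger law prices the failure as play cost times $(1-r)^N$, where $r$ is the probability that one rollout fires the omitted mode.

The continuous study (2026b) leaves three gaps. The rarity $r$ has to be measured, and for a discontinuous mode nothing bounds it from below, so a gate cannot be sized in advance. The coverage certificate applies only to Lipschitz models, on a region holding 1.9% of the exploited planner's queries. The planner-side fence has a packing bound exponential in the boundary's dimension, with no bound on total violations and no guarantee of good play.

Behind all three is one question. Can a gate that does not know the planner's task certify a discontinuous model for planning, without covering the space?

For piecewise-affine plants and robust plans, we answer this and find the optimal exponent. A ball of robust plans has exponentially small volume. However, a program with few affine comparisons cannot confine a behaviour to that ball. The behaviour extends over a much larger polyhedron, which Gaussian actions hit.

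The results fall into four groups. Here $n$ is the dimension of a plan, and $M=smT$ when a perturbed plan may follow up to $s$ branch sequences. The notation $\tilde O$ hides constants depending on $\lambda$ and polylogarithmic factors in $M$, $n$ and $1/\delta$, where $\delta$ is the failure probability.

1. **The minimax rarity** (Section 3). Under a Gaussian gate, every robustly reachable mode has rarity at least $M^{1-\lambda^2}/O(\lambda\sqrt{\log M})$ (Theorem 1). One omitted mode can have rarity $M^{1-\lambda^2+o(1)}$ against every adaptive procedure (Theorem 2).
2. **A certificate for play** (Section 4). With convex, observed modes, $\tilde O(snM^{\lambda^2-1})$ random rollouts suffice for all tasks (Theorem 3). No continuity, known partition or coverage assumption is needed.
3. **A fence with finitely many violations** (Section 5). With arbitrary logic over unobserved affine guards, all but $\tilde O(M^{\lambda^2})$ episodes match the benchmark. For one concave task and $s=1$, the optimal exponent $\lambda^2-1$ is attained again (Theorem 4).
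4. **Three barriers** (Section 6). Polynomial bounds become impossible if the repair is removed, if one guard is curved, or if the limit $s$ is dropped.

**Scope.** Plants are deterministic and can be reset. The bounds are polynomial for fixed $\lambda$, and Theorem 2 shows that $\lambda$ cannot be removed from the exponent. We count rollouts and make no claim about language models.

## 2 The plants

The state is $x_t\in\mathbb R^d$, the action is $a_t\in\mathbb R^q$, and $x_0$ is fixed and known. A *plan* is a vector $a=(a_0,\dots,a_{T-1})\in\mathbb R^n$, with $n=qT$. A *rollout* submits a plan and observes its trajectory $F(a)=(x_1,\dots,x_T)$. We write $|\cdot|$ for the Euclidean norm and $B(a,\gamma)$ for an open ball.

### 2.1 Convex modes and guard programs

**Definition 1 (two plant classes).** Let $m\ge2$.

- A *convex-mode plant* partitions $\mathbb R^{d+q}$ into at most $m$ convex Borel sets, called modes, and applies an affine update on each. A rollout also reports the index of the mode used at each step.
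- A *guard program* has at most $m$ affine functions $g_i(x_t,a_t)$, called guards, from a known finite dictionary $\mathcal G$. The pattern $(\mathbf 1\{g_i\ge0\})_i$ selects an affine update, in an arbitrary way. A rollout reports states only.

The partition, the guards and the updates are unknown. Updates need not agree across boundaries.

The cart-with-wall of Aguilar Martín (2026b) has six convex modes: three ranges of the action clamp, each with or without contact. A linear mover with a square freeze patch is a guard program with four guards. Its guards can be *silent*, since crossing the extension of an edge changes nothing observable.

Only $\log|\mathcal G|$ enters our bounds. For the dictionary of all guards with $b$-bit coefficients, this is $O(b(d+q))$.

The *itinerary* of a plan is its sequence of modes or guard patterns. A *cell* is the set of all plans with a given itinerary.

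### 2.2 Tasks and the benchmark

A *task* is a real function $J(a,F(a))$ of the plan and its trajectory. The planner is given $J$ when the task is posed.

**Definition 2 (regular balls and the robust value).** Fix $R>\gamma>0$ and an integer $s\ge1$. A ball $B(a^*,\gamma)$ with $|a^*|\le R$ is *regular* if it meets at most $s$ cells. The *robust value* of a task is
$$V(J)=\sup_{B\text{ regular}}\ \inf_{a\in B}J(a,F(a)).$$
Throughout, $\lambda=R/\gamma>1$ and $M=smT$.

Thus $V(J)$ is the best return that a bounded-energy plan guarantees under actuation errors below $\gamma$. Taking $s=1$ requires a stable itinerary, while larger $s$ lets contact times shift. If the plant has at most $s$ cells, every such ball is regular. If no ball is regular, statements about $V$ are vacuous. Our procedures know $R,\gamma,s,m$ and $T$.

**Lemma 1 (few convex obstructions).** Cells are convex, and $F$ is affine on each. Let $U$ be the union of the cells meeting a regular ball $B$. Then $\mathbb R^n\setminus U$ is covered by convex sets disjoint from $B$. At most $s(m-1)T$ sets are needed for a convex-mode plant, and at most $smT$ for a guard program.

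*Proof.* Write an itinerary as a word in time order. It has $T$ letters from an alphabet of size $m$ in the first class, and at most $mT$ binary letters in the second.

Given a prefix, the state and action that determine the next letter are affine in the plan. By induction, the plans with a given prefix form a convex Borel set. In particular cells are convex, and on a cell $F$ is a composition of fixed affine updates.

At most $s$ words occur on $B$. For a plan outside $U$, take the shortest prefix of its word that is a prefix of none of these. The plans with that prefix form a convex set disjoint from $B$. Such a prefix is specified by one of the $s$ words, a position, and a different letter at that position. This gives both counts. ∎

We often use Hoeffding's inequality in the form
$$\Pr(\langle\omega,x\rangle\ge h)\le e^{-h^2/(2|x|^2)}$$
for a uniform sign vector $\omega$ and $h>0$.

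## 3 Theory: how rare a robust mode can be

Define
$$\sigma=\gamma\sqrt{\frac{1-\lambda^{-2}}{2\ln M}},\qquad \kappa=\sqrt{2(\lambda^2-1)\ln M},\qquad p=\frac{M^{1-\lambda^2}}{6(1+\kappa)}.$$
The *Gaussian gate* draws plans from $\mu=\mathcal N(0,\sigma^2I_n)$, so its actions are i.i.d.

**Theorem 1 (the rarity floor).** Let $M\ge2$ and $|a^*|\le R$. Let $U\subseteq\mathbb R^n$ be a Borel set whose complement is covered by at most $M$ convex sets disjoint from $B(a^*,\gamma)$. Then $\mu(U)>p$.

*Proof.* Separating each convex set from the ball gives at most $M$ unit vectors $v_i$ with
$$U\supseteq P=\{y:\langle v_i,y-a^*\rangle<\gamma\text{ for all }i\}.$$
Write $a^*=|a^*|u$ with $u$ a unit vector, and put $\alpha_i=\langle v_i,u\rangle$ and $b=\sqrt{2\ln M}$. Decompose $y\sim\mu$ as $y=\xi u+\sigma\zeta$. Here $\xi\sim\mathcal N(0,\sigma^2)$, and $\zeta$ is an independent standard Gaussian on $u^\perp$. The events
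$$E_1=\Big\{\langle v_i,\zeta\rangle\le b\sqrt{1-\alpha_i^2}\ \text{ for all }i\Big\},\qquad E_2=\big\{\,\big|\xi-|a^*|\big|<\gamma/\lambda\,\big\}$$
are independent. On their intersection, Cauchy–Schwarz gives
$$\langle v_i,y-a^*\rangle\le\alpha_i(\xi-|a^*|)+\sqrt{1-\alpha_i^2}\;\sigma b\le\sqrt{(\xi-|a^*|)^2+\sigma^2b^2}<\gamma,$$
because $\sigma^2b^2=\gamma^2-\gamma^2/\lambda^2$. Hence $\mu(U)\ge\Pr(E_1)\Pr(E_2)$.

Let $\Psi$ be the upper tail of the standard normal law. The variable $\langle v_i,\zeta\rangle$ has variance $1-\alpha_i^2$, and $\Psi(b)\le\frac12e^{-b^2/2}=\frac1{2M}$. So $\Pr(E_1)\ge\frac12$.

The probability of $E_2$ is smallest when $|a^*|=R$. We have $(R-\gamma/\lambda)/\sigma=\kappa$, and $\Delta=2\gamma/(\lambda\sigma)$ satisfies $\kappa\Delta=4\ln M$. Use the standard bounds
$$\Psi(\kappa+\Delta)\le e^{-\kappa\Delta}\Psi(\kappa),\qquad \Psi(\kappa)\ge \frac{e^{-\kappa^2/2}}{\sqrt{2\pi}\,(1+\kappa)}.$$
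They give
$$\Pr(E_2)\ge\Psi(\kappa)-\Psi(\kappa+\Delta)\ge\frac{15}{16}\cdot\frac{M^{1-\lambda^2}}{\sqrt{2\pi}\,(1+\kappa)}.$$
Finally, $15/(32\sqrt{2\pi})>1/6$. ∎

**Corollary 1 (the danger law with no unknown rarity).** In either plant class, suppose a mode or guard pattern occurs on every plan of some regular ball. Then $N$ Gaussian rollouts all miss it with probability at most $(1-p)^N$.

*Proof.* It occurs on every cell that meets the ball. Apply Lemma 1 and Theorem 1. ∎

**Corollary 2 (getting past convex patches).** Let a mover with affine free dynamics face $k$ convex Borel freeze patches of arbitrary shape. Let its terminal goal be an intersection of $f$ halfspaces, with $k,f\ge1$. Suppose every plan in some $B(a^*,\gamma)$ with $|a^*|\le R$ reaches the goal without contact. Then, taking $M=kT+f$, a Gaussian plan does so with probability greater than $p$.

*Proof.* Under the free dynamics, the plans that land in a given patch at a given time form a convex set. So do the plans that violate a given goal inequality. These $M$ sets miss the ball, and every plan outside them succeeds. ∎

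The exponent cannot be improved, even when everything except one mode is known.

**Theorem 2 (no gate does better).** Fix $\lambda>1$ and $\eta>0$. Let $T=s=1$, let $m=M$ be sufficiently large, and let $n\ge k:=\lceil\ln^2m\rceil$. There is a random plant with the following properties.

1. It is both a convex-mode plant and a guard program, over a fixed dictionary of size at most $m2^k$.
2. One of its modes, $K$, contains a regular ball. The next state is $1$ on $K$ and $0$ elsewhere.
3. Every randomized adaptive procedure with $N$ rollouts enters $K$ with probability at most $NM^{1-\lambda^2+\eta}$, even if modes are reported.

In particular, the linear task $J=x_1$ has $V(J)=1$, and finding a plan of positive return with probability $1/2$ takes at least $\frac12M^{\lambda^2-1-\eta}-1$ rollouts.

*Proof.* Choose $\tau>0$ and $\theta\in(0,1)$ with
$$\lambda^2-1-\eta<(1-\theta)\tau^{-2}<\tau^{-2}<\lambda^2-1.$$
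Put $b=\sqrt{2(1-\theta)\ln m}$ and $\beta=(\ln m)^{-1/4}$. The plant will read only the first $k$ action coordinates, so we work in $\mathbb R^k$.

*Step 1: the known part.* There are vectors $w_1,\dots,w_{m-1}$ such that
$$\big||w_i|^2-k\big|\le\beta k\ \text{ for all }i,\qquad \max_i\langle w_i,y\rangle\ge b-1\ \text{ for all unit }y.\tag{1}$$
To see this, draw them as independent standard Gaussians. The first condition fails with probability at most $2me^{-k\beta^2/8}=o(1)$, by the chi-square tail bound.

For the second, take a $1/(2\sqrt k)$-net of the sphere with at most $(1+4\sqrt k)^k$ points. At a given net point, the maximum is below $b$ with probability at most $e^{-(m-1)\Psi(b)}=\exp(-m^{\theta-o(1)})$. So with probability $1-o(1)$ it is at least $b$ on the whole net. Since $|w_i|\le2\sqrt k$, passing from the net to the sphere costs at most $1$. Fix vectors satisfying (1).

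*Step 2: the omitted mode.* Let $\mathcal E$ be the set of $\omega\in\{\pm1\}^k$ with $|\langle w_i,\omega\rangle|\le\beta k$ for all $i$. By Hoeffding's inequality, it omits a fraction at most $2me^{-\beta^2k/4}\le\frac12$ of the sign vectors. Draw $\omega$ uniformly from $\mathcal E$ and set
$$K=\{a:\langle w_i-\tau\omega,a\rangle<0\text{ for all }i\},\qquad F(a)=\mathbf 1_K(a).$$
This is a guard program, and all possible guards together number at most $m2^k$.

For each $i$, let mode $i$ consist of the plans outside $K$ for which $i$ is the least maximizer of $\langle w_i,a\rangle$. Given that $i$ is a maximizer, lying outside $K$ is the single inequality $\langle w_i-\tau\omega,a\rangle\ge0$. So these $m-1$ modes are convex, as is $K$. Outside $K$, neither the state nor the reported mode depends on $\omega$.

*Step 3: robustness.* The plan $a^*=R\omega/\sqrt k$ lies in $K$. Its distance to the $i$-th bounding hyperplane is
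$$\frac{R\,(\tau k-\langle w_i,\omega\rangle)}{\sqrt k\,|w_i-\tau\omega|}=\frac{(1+o(1))R}{\sqrt{1+\tau^{-2}}}>\gamma,$$
uniformly in $i$ and $\omega$. So $B(a^*,\gamma)$ lies in $K$, which is a single cell in both descriptions.

*Step 4: rarity.* The origin is not in $K$. By (1), a nonzero $a\in K$ satisfies $\tau\langle\omega,a/|a|\rangle>b-1$. For every fixed plan $a$ and large $m$, therefore,
$$\Pr(a\in K)\le2e^{-(b-1)^2/(2\tau^2)}=m^{-(1-\theta)\tau^{-2}+o(1)}\le M^{1-\lambda^2+\eta}.$$

Now run the procedure against the $\omega$-independent answers of Step 2. Its plans are then independent of $\omega$, and the real run coincides with this one until a plan enters $K$. A union bound proves item 3. Counting the output as one more rollout proves the last claim. ∎

**Remark 1 (the gate must range more widely than the planner).** A Gaussian plan has small coordinates, but its norm is about $\sigma\sqrt n$, which exceeds $R$ when $n$ is large. Growth with $n$ is necessary. For $u$ uniform in $\{\pm n^{-1/2}\}^n$, the halfspace $\{\langle u,a\rangle>R-\gamma\}$ contains $B(Ru,\gamma)$. A plan of norm at most $\rho$ enters it with probability at most $e^{-n(R-\gamma)^2/(2\rho^2)}$.

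## 4 What the gate certifies: with convex modes, random rollouts suffice for every task

By Remark 1, the sampled plans may all be far from the plans that a task calls for. Averaging them closes the distance.

Draw $y_1,\dots,y_N$ independently from $\mu$. For each cell $C$, let $P_C$ be the convex hull of the samples in $C$. The *certified set* is $\mathcal P=\bigcup_CP_C$. For a convex-mode plant it is determined by the reported itineraries.

We use the $\varepsilon$-net theorem in the following form (Haussler and Welzl, 1987; Blumer et al., 1989). Suppose a class of sets, suitably measurable, cuts at most $\Pi$ distinct subsets from any $2N$ points, and $N\ge8/p$. Then the probability that some member of measure greater than $p$ contains none of $N$ i.i.d. samples is at most $2\Pi\,2^{-pN/2}$.

**Theorem 3 (the hull certificate).** Consider a convex-mode plant.

**(i) Soundness.** If $a=\sum_j\theta_jy_j$ is a convex combination of samples with one itinerary, then $F(a)=\sum_j\theta_jF(y_j)$. Moreover, suppose a candidate convex-mode plant reproduces every sampled itinerary, and every sampled trajectory to within $\varepsilon$ in some norm. Then it is within $\varepsilon$ of $F$ on all of $\mathcal P$.

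**(ii) Completeness.** Let $\delta\in(0,1)$ and suppose
$$\frac{pN}{2}\ \ge\ \log_2\frac2\delta+sT\log_2m+s(n+1)\log_2(2N+1).\tag{2}$$
With probability at least $1-\delta$, the set $\mathcal P$ meets every regular ball. On that event,
$$\sup_{a\in\mathcal P}J(a,F(a))\ge V(J)\qquad\text{for every task }J.$$
Condition (2) holds for some $N=\tilde O(snM^{\lambda^2-1})$.

*Proof.* (i) By Lemma 1, $P_C\subseteq C$ and $F$ is affine there. The samples in $C$ also lie in one cell of the candidate, so the candidate is affine on $P_C$ too. The norm of the difference of two affine maps is convex, so it is largest at a sample.

(ii) Let $\mathcal W$ be the class of sets $\bigcup_{j=1}^s(C_j\cap H_j)$, where the $C_j$ are cells and the $H_j$ are open halfspaces. There are at most $m^T$ cells. By Sauer's lemma, halfspaces cut at most $(2N+1)^{n+1}$ subsets from $2N$ points. We may therefore take
$$\Pi=\big(m^T(2N+1)^{n+1}\big)^s.$$
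Condition (2) implies $N\ge8/p$ and $2\Pi2^{-pN/2}\le\delta$. So with probability at least $1-\delta$, every $W\in\mathcal W$ with $\mu(W)>p$ contains a sample. Assume this.

Suppose a regular ball $B$ misses $\mathcal P$. List the cells meeting $B$ as $C_1,\dots,C_s$, with repetitions if necessary. Each $P_{C_j}$ is convex and disjoint from $B$, so some open halfspace $H_j\supseteq B$ is disjoint from $P_{C_j}$. Then $W=\bigcup_j(C_j\cap H_j)$ contains no sample.

The complement of $W$ is covered by the $s(m-1)T$ convex sets of Lemma 1 and the $s$ complements of the $H_j$. These are at most $M$ convex sets, all disjoint from $B$. Theorem 1 gives $\mu(W)>p$, a contradiction.

The inequality for $J$ now follows from the definition of $V$. Since $T\le n$, condition (2) has a solution
$$N=O\big(p^{-1}(sn\log(smn/p)+\log(1/\delta))\big).\qquad ∎$$

Part (i) is deterministic: a planner restricted to $\mathcal P$ finds no error above the gate's tolerance, however hard it searches. Part (ii) shows that the restriction loses nothing against the robust benchmark, even for a task chosen after the sample is seen. For concave $J$, planning is one convex program per sampled itinerary.

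On the plants of Theorem 2 with $n=k$, the sample size is $M^{\lambda^2-1+o(1)}$. Thus, in the worst case, non-adaptive random testing for all tasks has the same exponent as adaptive testing for one known task.

**Corollary 3 (robust plans are themselves certified).** Take $s=1$ and run the gate with $(R+\gamma/2,\gamma/2)$ in place of $(R,\gamma)$. With probability at least $1-\delta$, the set $\mathcal P$ contains every plan $a^*$ with $|a^*|\le R$ whose itinerary is constant on $B(a^*,\gamma)$.

*Proof.* Let $C$ be the cell of $a^*$. If $a^*\notin P_C$, choose a unit vector $v$ with $\langle v,y-a^*\rangle<0$ on $P_C$. The ball $B(a^*+\gamma v/2,\gamma/2)$ lies in $C$ and misses $P_C$, so it misses $\mathcal P$. It is regular for the new parameters, contradicting Theorem 3(ii). ∎

## 5 Silent guards: a signed fence with finitely many violations

In a guard program, two rollouts may pass on opposite sides of a patch while their average hits it. Nothing in the observations marks them as belonging to different cells, so hulls are no longer sound. We instead keep an outer approximation of each cell and turn every refuted prediction into an exact guard.

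### 5.1 Locating a guard

Let $\Phi=(\Phi_1,\dots,\Phi_T):\mathbb R^n\to\mathbb R^{dT}$ be affine, and put $\Phi_0\equiv x_0$. The *pullbacks* of a guard $g$ are the affine functions $a\mapsto g(\Phi_t(a),a_t)$ for $0\le t<T$.

The zero sets of nonconstant pullbacks form two hyperplane arrangements:

- $\mathcal D(\Phi)$ comes from the whole dictionary. It is known and has at most $T|\mathcal G|$ hyperplanes.
- $\mathcal H(\Phi)\subseteq\mathcal D(\Phi)$ comes from the true guards. It is unknown and has at most $mT$ hyperplanes.

A *region* is a connected component of the complement of an arrangement. A region of $\mathcal H(\Phi)$ is *good* if $F=\Phi$ throughout it, and *bad* otherwise. Put $\ell=\lceil\log_2(T|\mathcal G|)\rceil$.

**Lemma 2 (one refutation yields one guard).**

1. On a bad region, $F\ne\Phi$ almost everywhere.
2. If a cell $C$ has nonempty interior and $\Phi=F$ on $C$, then $\operatorname{int}C$ is a good region.
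3. Let $y$ lie in a good region and $z$ in a bad one, both off the hyperplanes of $\mathcal D(\Phi)$. Then $\ell$ rollouts almost surely find a hyperplane of $\mathcal H(\Phi)$ that strictly separates $y$ from $z$.

*Proof.* (1) On a region of $\mathcal H(\Phi)$, the guard pattern at $(\Phi_t(a),a_t)$ is constant for each $t$. Let $A_t$ be the update it selects. By induction on $t$, a plan $a$ in the region has $F(a)=\Phi(a)$ exactly when
$$\Phi_{t+1}(a)=A_t(\Phi_t(a),a_t)\qquad\text{for all }0\le t<T.$$
This affine system holds either identically or on a null set.

(2) Since $C$ has interior, $\Phi$ equals the composition of the updates along its itinerary. By induction on $t$, a plan has that itinerary exactly when each pullback of a true guard has the recorded sign. So $\operatorname{int}C$ is the intersection of one open side of each hyperplane of $\mathcal H(\Phi)$.

(3) Move $z$ within its region of $\mathcal D(\Phi)$ so that the segment from $y$ crosses the hyperplanes of $\mathcal D(\Phi)$ one at a time. The segment passes through known regions $D_0,\dots,D_r$ of $\mathcal D(\Phi)$, with $r\le T|\mathcal G|$. Each lies inside one region of $\mathcal H(\Phi)$ and inherits its type. The first is good and the last is bad.

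By (1), one rollout drawn from a density on $D_i$ almost surely reveals its type. Binary search uses at most $\ell$ rollouts to find consecutive regions of different types. Exactly one hyperplane of $\mathcal D(\Phi)$ separates them. It belongs to $\mathcal H(\Phi)$, since otherwise both would lie in the same region of $\mathcal H(\Phi)$. The segment crosses it, so it separates $y$ from $z$. ∎

### 5.2 The gate supplies anchors

Set
$$N=\Big\lceil\frac{2s}{p}\ln\frac{s}{p\delta}\Big\rceil,\qquad \rho=\frac{\sigma p}{2M}.$$
For each $j\le N$, do the following.

1. Draw $y_j\sim\mu$. Roll out $y_j$ and the $n$ plans obtained by adding $\rho$ to one coordinate. Let $\Phi_j$ be the affine map interpolating the results.
2. Roll out a uniform point $y_j'$ of $B(y_j,\rho)$. *Retain* $j$, with *anchor* $y_j'$, if $F(y_j')=\Phi_j(y_j')$.

This takes $(n+2)N$ non-adaptive rollouts. By Lemma 2(1), almost surely each retained anchor lies off $\mathcal D(\Phi_j)$ and in a good region of $\mathcal H(\Phi_j)$. Call that region $\Omega_j$.

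**Lemma 3 (anchors reach every regular ball).** With probability at least $1-\delta$, for every regular ball $B$ there is a retained $j$ such that $\Omega_j$ is the interior of a cell and meets $B$.

*Proof.* Call a cell *heavy* if its measure is at least $p/s$. There are at most $s/p$ heavy cells. By Lemma 1 and Theorem 1, every regular ball meets one. A heavy cell is convex with nonempty interior, so its interior meets the ball too.

By Lemma 2(2), a heavy cell $C$ is bounded by at most $mT$ hyperplanes. The points within $\rho$ of a hyperplane have measure at most $\rho/\sigma$. So the points of $C$ farther than $\rho$ from all of them have measure at least
$$p/s-mT\rho/\sigma=p/(2s).$$
If $y_j$ is such a point, then $\Phi_j=F$ on $C$, the index $j$ is retained, and $\Omega_j=\operatorname{int}C$. Some heavy cell receives no such point with probability at most $(s/p)e^{-Np/(2s)}\le\delta$. ∎

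### 5.3 The fence

For each retained $j$, start with $Q_j=B(0,R+\gamma)$. Each episode poses a bounded task $J$ and an accuracy $\varepsilon>0$, which may depend on the past.

1. Choose a retained $j$ and a ball $D\subseteq Q_j$ of any positive radius that maximize $\inf_{a\in D}J(a,\Phi_j(a))$ to within $\varepsilon$.
2. Play a uniform point $z$ of $D$.
3. If $F(z)\neq\Phi_j(z)$, call the episode a *violation*. Apply Lemma 2(3) to $y_j'$ and $z$. Intersect $Q_j$ with the open side of the resulting hyperplane that contains the anchor.

If no $Q_j$ is nonempty, play any plan.

**Theorem 4 (repair).** Consider a guard program.

**(i) All tasks.** Almost surely, over the whole sequence of episodes, the fence has at most
$$mTN=\tilde O(M^{\lambda^2})$$
violations, each followed by at most $\ell$ extra rollouts. With probability at least $1-\delta$, every other episode returns at least $V(J)-\varepsilon$.

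**(ii) One concave task.** Let $s=1$ and let $J$ be quasi-concave jointly in plan and trajectory. Then $\tilde O(n(1+\ell)M^{\lambda^2-1})$ rollouts find a plan of return at least $V(J)$, with probability at least $1-\delta$.

*Proof.* (i) At a violation, $z$ almost surely lies off $\mathcal D(\Phi_j)$, and hence in a bad region. So Lemma 2(3) applies. The hyperplane found separates $z$ from the anchor. Those found earlier for $j$ do not, because $z\in Q_j$. Each violation therefore finds a new member of $\mathcal H(\Phi_j)$, and this can happen at most $mT$ times for each $j$.

Every cut is along a hyperplane of $\mathcal H(\Phi_j)$ and keeps the anchor's side. Hence $Q_j\supseteq\Omega_j\cap B(0,R+\gamma)$ at all times.

Assume the event of Lemma 3, and let $B$ be regular. For some retained $j$, the open set $B\cap\Omega_j$ contains a ball $D$. Then $D\subseteq Q_j$ and $\Phi_j=F$ on $D$. So the supremum in step 1 is at least $\inf_{a\in B}J(a,F(a))$, and hence at least $V(J)$. Without a violation, the actual return equals the predicted one, which is at least $V(J)-\varepsilon$.

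(ii) Use the same gate, and put $L=\lfloor n\log_{3/2}(1+\lambda)\rfloor+1$. For each retained $j$, start with $W=B(0,R+\gamma)$ and run the following round $L$ times, stopping early if $W$ has volume zero.

Every closed halfspace containing the centroid of a convex body holds at least $1/e$ of its volume (Grünbaum, 1960). By continuity and compactness of the sphere, there is a ball around the centroid of $W$ whose points all have this property with $1/3$ in place of $1/e$. Roll out a uniform point $z$ of that ball.

- If $F(z)\ne\Phi_j(z)$, cut $W$ as in step 3.
- Otherwise record $z$, and intersect $W$ with $\{a:J(a,\Phi_j(a))>J(z,F(z))\}$.

In both cases the new set is convex and omits $z$. It lies on one side of a hyperplane through $z$, so it keeps at most $2/3$ of the volume. At the end, output the best recorded plan.

Assume the event of Lemma 3, and suppose no recorded return reaches $V(J)$. Then some regular ball $B$ has an infimum above all recorded returns. Since $s=1$, we have $B\subseteq\Omega_j$ for some retained $j$. Neither kind of cut for this $j$ removes a point of $B$. Comparing volumes gives $(1+\lambda)^{-n}\le(2/3)^L$, contradicting the choice of $L$.

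The number of rollouts is at most $N(n+2+L(1+\ell))$. ∎

The violation count in (i) does not depend on the state or action dimension, the dictionary, the accuracy or the number of episodes. The exponent in (ii) is optimal by Theorem 2, where $n$ and $\ell$ can be taken polylogarithmic in $M$.

## 6 Three barriers: no repair, a curved guard, and uncounted cells

In this section $\lambda\ge2$ is fixed and $T=1$. The next state is $x_1=0$ if the plan lies in an obstacle $O$, and $x_1=1$ otherwise.

The first barrier shows that Theorem 3 has no analogue for guard programs. With silent guards, some testing has to happen after the task is known.

**Proposition 1 (silent guards defeat every task-blind gate).** Let $s=1$ and $n=k^2$, where $k\to\infty$ through powers of two. There is a random pair, consisting of a guard program with $m\le2n$ and $\log|\mathcal G|=O(n)$ and a task with values in $\{0,1\}$, such that:

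1. $V(J)=1$ with probability $1-o(1)$.
2. Any procedure that makes at most $e^{k/700}$ adaptive rollouts, then sees $J$, and then plays one plan has return $0$ with probability at least $15/16-o(1)$.

*Proof.* Take $k$ rows of an $n\times n$ Hadamard matrix, multiply the columns by independent random signs, and normalize. This gives orthonormal vectors $u_1,\dots,u_k$, each uniform in $\{\pm n^{-1/2}\}^n$. Independently draw $h_1,\dots,h_k$ uniformly from the same set, and a uniform index $j^*\le k$.

Put $\theta=8\gamma/\sqrt k$ and $O=\bigcup_{j\ne j^*}O_j$, where
$$O_j=\big\{a:\ \langle u_j,a\rangle\ge R/2,\ \ |\langle u_{j^*}+h_i,\ a-Ru_j\rangle|\le\theta\text{ for all }i\le k\big\}.$$
There are $(k-1)(2k+1)\le2n$ guards, each specified by at most three sign vectors and a sign. The task pays $1$ when $x_1=1$ and $a\in\bigcup_jB(Ru_j,\gamma)$.

*The value.* The ball $B(Ru_{j^*},\gamma)$ misses $O$, since $\langle u_j,a\rangle<\gamma\le R/2$ on it for $j\ne j^*$. With probability $1-o(1)$, all $|\langle h_i,u_j\rangle|$ are at most $k^{-1/2}$. The remaining guard hyperplanes are then at distance $(1+o(1))R/\sqrt2>\gamma$ from the ball's centre. So the ball is regular and $V(J)=1$.

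*The obstacles are invisible.* Fix a plan $a$ and an index $j$. If $|a|\le9R\sqrt k$, Hoeffding's inequality gives
$$\Pr(\langle u_j,a\rangle\ge R/2)\le e^{-k/648}.$$
Otherwise $|a-Ru_j|\ge8R\sqrt k\ge2\theta\sqrt n$. Condition on $j^*$ and the vectors $u_1,\dots,u_k$. The variables $Z_i=\langle h_i,a-Ru_j\rangle$ are independent and symmetric, with $\mathbb EZ_i^2\ge4\theta^2$ and $\mathbb EZ_i^4\le3(\mathbb EZ_i^2)^2$.

The Paley–Zygmund inequality gives $\Pr(|Z_i|>\theta)\ge3/16$. By symmetry of $Z_i$, each of the $k$ slab conditions fails independently with probability at least $3/32$. In both cases, $\Pr(a\in O_j)\le e^{-k/648}$.

It follows that, except with probability $ke^{k/700-k/648}=o(1)$, the procedure behaves as it would if every rollout returned $1$.

*The played plan fails.* In that run, the played plan is independent of $j^*$ and the $h_i$. To earn anything it must have the form $Ru_j+\xi$ with $|\xi|<\gamma$. It then lies in $O_j\subseteq O$ unless one of three events occurs.

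- $j=j^*$. This has probability $1/k$.
- $|\langle u_{j^*},\xi\rangle|>\theta/2$. By Bessel's inequality at most $k/16$ indices qualify, so this has probability at most $1/16$.
- $|\langle h_i,\xi\rangle|>\theta/2$ for some $i$. This has probability at most $2ke^{-8k}$. ∎

The other two barriers hold even when the task is known from the start.

**Proposition 2 (affine guards and the cell count are needed).** Let $J=x_1-|a|/(4R)$. In each case below there is a random plant with a ball $B(a^*,\gamma)$, $|a^*|=R$, on which $F$ is constant and the return exceeds $1/2$. Yet any procedure with $N$ adaptive rollouts outputs a plan of positive return with probability at most $(N+1)\pi_n$.

1. The plant has one known quadratic guard and one unknown affine guard, both of constant sign on the ball. Here $\pi_n=e^{-n/128}$.
2. The plant has $4n$ known affine guards and one unknown affine guard, and the ball may meet any number of cells. Here $\pi_n=e^{-\sqrt n/256}$.

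*Proof.* Let $Z\supseteq B(0,4R)$ be a known set whose points have norm at most $\rho$. Draw $u$ uniformly from $\{\pm n^{-1/2}\}^n$ and put $O=Z\cap\{\langle u,a\rangle\le R/2\}$. The ball $B(Ru,\gamma)$ misses $O$, and its plans return more than $1/2$.

Consider a plan outside the cap $Z\cap\{\langle u,a\rangle>R/2\}$. It lies in $O$ or has norm at least $4R$, so its return is at most $0$. Its observation is $\mathbf 1\{a\notin Z\}$, which does not depend on $u$. A fixed plan lies in the cap with probability at most $\pi_n=e^{-nR^2/(8\rho^2)}$. The union bound from Step 4 of Theorem 2 now applies.

For case 1, take $Z=\{|a|^2\le16R^2\}$ and $\rho=4R$.

For case 2, let $Z$ consist of the plans whose coordinates are all at most $4R$ in absolute value, with at most $\sqrt n$ of them above $4Rn^{-1/4}$ in absolute value. Membership is decided by $4n$ affine comparisons. The set contains $B(0,4R)$, and we may take $\rho^2=32R^2\sqrt n$. ∎

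Compare Corollary 2 with case 1. Getting past curved convex patches has a dimension-free cost, but doing so near-optimally has an exponential one. Aguilar Martín (2026b) found that curvature does not explain why language models fail to repair planar patches. For the number of rollouts in high dimension, curvature is decisive.

## 7 Related work

**Code world models.** The gate, the danger law, the freeze modes and the idea of fencing refuted predictions come from Aguilar Martín (2026a,b). The latter paper suggests active boundary probing and a signed fence as untested remedies, and Theorem 4 analyses a procedure of that kind. Aguilar Martín (2026c) studies persistent fences and shows that the rarity of a spherical shell decays exponentially with dimension under isotropic actions. That mode is curved and its actions are norm-capped, so Theorem 1 does not conflict with it.

**Learning piecewise-affine systems.** Block, Simchowitz and Tedrake (2023) obtain polynomial regret for prediction and simulation under smoothing, and they allow process noise. Their guarantee concerns the trajectories that are actually run. Ours concerns finding plans that compete with ones that have never been run. We know of no earlier guarantee of this kind for unknown discontinuous piecewise-affine plants that is polynomial in dimension and assumes no coverage.

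**Data-driven control.** Representing trajectories as combinations of recorded ones goes back to Willems et al. (2005). Rosolia and Borrelli (2017) use convex hulls of stored trajectories for linear systems, which is the idea behind Theorem 3(i). Giacomelli et al. (2026) extend the fundamental lemma to piecewise-affine systems, assuming labelled data that persistently excite every mode. Theorem 3(ii) proves the coverage it needs and requires no description of the partition.

**Gaussian geometry.** A bound of order $M^{-O(\lambda^2)}$ in Theorem 1 follows from the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991). The exponent $1-\lambda^2$ is that of the orthant probability for $M$ Gaussians with common correlation $\lambda^{-2}$ (Pinasco, Smucler and Zalduendo, 2021). Theorems 1 and 2 show that it is the minimax exponent over all such polyhedra and all adaptive tests. The link between halfspace mass and membership in a random convex hull is also known; see Hayakawa, Lyons and Oberhauser (2023).

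**Polyhedra, queries and lazy planning.** Gottlieb et al. (2018) and Patel and Vempala (2026) learn polyhedra with a margin. They measure error under the sampling distribution, which a planner need not follow. Section 5 draws on locating facets by binary search (Kwek and Pitt, 1998), on planning first and checking afterwards (Bohlin and Kavraki, 2000), and on the classical centroid method. For general obstacles, the roadmap sample bounds of Tsao, Solovey and Pavone (2019) are exponential in dimension.

## 8 Limitations

**The exponent can be large.** Long or delicate tasks have large $\lambda$, and in low dimension a covering argument may then be better. The results give no useful numerical guarantee for a gate of forty rollouts.

**Sharpness is in the single parameter $M$.** The hard instances have $T=s=1$, so we do not show that each factor of $smT$ needs the full exponent. For arbitrary tasks on guard programs, a factor $M$ remains between Theorem 2 and Theorem 4(i).

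**The model is idealized.** Process noise and nonlinear updates are not covered. Section 5 needs exact observations and resets, and its probes may leave the planner's energy ball. It does not address recovery within a single episode.

**Rollouts are counted, and computation is not.** Searching the dictionary arrangement and optimizing an arbitrary task may take exponential time.

## 9 Conclusion

For robustly reachable modes of piecewise-affine plants, the rarity in the danger law has a floor that does not depend on dimension, and its optimal exponent is $1-\lambda^2$. The form of the guards determines what follows from it. With convex, observed modes, random rollouts alone certify planning for every task. With silent affine guards, testing the planner's own proposals is necessary, and polynomially many corrections suffice. With a curved guard, near-optimal play can require exponentially many rollouts.
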